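# The Exact Margin for Provably Correct Feature Selection in Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many features must be examined together for feature selection to be provably correct. The Markov Boundary Theorem of Margaritis characterizes a Markov boundary by one independence statement for every set of features. His algorithm $\mathrm{GS}^{(m)}$ examines only sets of size at most a margin $m$, and may therefore miss the true boundary. We show that the theorem remains true with margin $m$, under every distribution of the features, once $m$ reaches the *sign degree* of the conditional law of the target. In finite domains no smaller margin works. We then compute this margin for almost every noisy Boolean function of $k$ features: $\lceil k/2\rceil$ is sufficient and $\lfloor k/2\rfloor$ is necessary. To do so we prove that almost every Boolean function of $k$ variables has threshold degree $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$, as conjectured by Wang and Williams and by Aspnes, Beigel, Furst and Rudich. The best earlier upper bound known to us is $k/2+O(\sqrt{k\log k})$.

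## 1 Introduction and Motivation

Feature selection looks for a small set of variables that carries all the available information about a target. A minimal such set is a Markov boundary [2]. It can be hard to find, because features that are useless separately may be informative together.

Margaritis [1] addressed this difficulty with two results. His Markov Boundary Theorem describes a boundary through a condition on all sets of features. His algorithm $\mathrm{GS}^{(m)}$ enforces that condition on the sets of size at most $m$, using $O(n^m)$ tests per pass in a domain of $n$ variables. The output is proved to be a true boundary when $m=n-1$. For smaller margins, [1] notes that success depends on the domain and gives parity functions as an example.

We determine the margin that is needed. We fix the way in which the target depends on the features, and let the features have any joint distribution. There are two main results.

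- The **Exact Margin Theorem** replaces $n-1$ in the Markov Boundary Theorem by the sign degree of the conditional law of the target. In finite domains this is optimal for each conditional law individually.
- The **Half Margin Theorem** shows that for almost every Boolean rule on $k$ features, observed with noise, the optimal margin is $k/2$ up to rounding. A pass then takes $O(n^{\lceil k/2\rceil})$ tests, where guarantees based on boundary size or interaction order call for order $n^k$.

The first result is a short duality argument. The second requires settling a conjecture from the early 1990s on polynomial threshold functions, and is our main technical contribution.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the Exact Margin Theorem, and Section 5 gives its algorithmic consequences, including a guarantee from finite samples. Section 6 treats noisy Boolean targets and Section 7 concludes. The proofs are in the appendices.

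## 2 Related Work

Given an exact independence oracle, backward elimination finds a boundary in any domain. Its tests condition on nearly all the features, however, so they are unusable on small samples. Forward methods avoid this at the price of an assumption. Margin 1 suffices under the Composition property or its local form [3, 4]. Marx, Gretton and Mooij [5] and Lee, Krishnamoorthy and Piatkowski [6] accommodate higher-order interactions by assuming relaxed forms of faithfulness. These are conditions on the independences of the joint distribution, and a change in the distribution of the features can destroy them.

The closest guarantees of a different kind are those of Bresler [7] for Ising models and of Hamilton, Koehler and Moitra [8] for Markov random fields. In a positive, nondegenerate field whose interactions involve at most $m+1$ variables, they show that an incomplete neighborhood is exposed by a set of at most $m$ variables. Proposition 2(b) obtains the qualitative form of this fact without positivity. The sign degree never exceeds this $m$ and can be far smaller.

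Threshold degree goes back to Minsky and Papert [9]. Its duality with distributions that agree on low-order marginals is well known [10, 11], and the Exact Margin Theorem adapts that duality to conditional independence and general targets. Wang and Williams [12] and Aspnes et al. [10] conjectured that almost all Boolean functions of $k$ variables have threshold degree $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. The lower bound is due to Anthony [13] and to Alon (see [14]). O'Donnell and Servedio [14] proved the upper bound $k/2+O(\sqrt{k\log k})$.

Our proof of the conjectured upper bound draws on several existing ideas. Baldi and Vershynin [15] counted low-degree threshold functions using hyperplane arrangements and Reed–Muller codes. Kudekar et al. [16] located the erasure threshold of these codes using, among other tools, a theorem of Bourgain and Kalai [17]. Wei [18] determined the minimum supports of their subcodes, and Pfister, Sprumont and Zémor [19] used such supports to pass from bit errors to block errors. We need these arguments within $O(1/\sqrt k)$ of capacity, and we carry them out at that scale.

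## 3 Notation and Preliminaries

The domain $\mathcal U$ consists of $n$ variables with values in standard Borel spaces, which covers discrete, continuous and mixed data. It is *finite* if every variable has finitely many values. The target is $X$ and the set of features is $\mathbf V=\mathcal U-\{X\}$. We write $y$ for a configuration of $\mathbf V$, and $y_{\mathbf T}$ for its restriction to $\mathbf T$. Conditional independence is denoted by $\perp\!\!\!\perp$, and conditional mutual information, in nats, by $I(X;\mathbf T\mid\mathbf S)$.

**Definition 1.** *A set $\mathbf S\subseteq\mathbf V$ is a **Markov blanket** of $X$ if $(X\perp\!\!\!\perp\mathbf V-\mathbf S\mid\mathbf S)$. An inclusion-minimal blanket is a **Markov boundary**. For $m\ge1$, the set $\mathbf S$ is an **$m$-Markov boundary** [1] if*

$$
\forall\,\mathbf T\subseteq\mathbf V\text{ with }|\mathbf T|\le m:\qquad \mathbf T\cap\mathbf S=\varnothing\iff(X\perp\!\!\!\perp\mathbf T\mid\mathbf S-\mathbf T).\tag{1}
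$$

We use two results of [1]. Theorem 1 there, the Markov Boundary Theorem, says that the Markov boundaries are exactly the $(n-1)$-Markov boundaries. Theorem 5 there says that $\mathrm{GS}^{(m)}$ with an exact oracle returns an $m$-Markov boundary.

A **mechanism** $K$ specifies a distribution $K_y$ of $X$, measurably in $y$, together with a measurable set $D$ of permitted configurations. Unless stated otherwise, all configurations are permitted. A *feature distribution* is any distribution $\mu$ on $D$. The pair $(\mu,K)$ defines a joint distribution, and every joint distribution arises in this way.

A function of $y$ has **degree** at most $m$ if it is a sum of functions that each depend on at most $m$ features. On $\{0,1\}^k$ this is the degree of the multilinear polynomial. The **threshold degree** of a function $f:D\to\{-1,1\}$ on a finite set $D$ is the least degree of a real function $u$ with $fu>0$ on $D$. We extend this notion to mechanisms.

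**Definition 2.** *A **score of degree $m$** is a function $g(x,y)=\sum_{|\mathbf T|\le m}g_{\mathbf T}(x,y_{\mathbf T})$ with bounded measurable terms. The **sign degree** $\operatorname{sd}(K)$ is the least $m$ such that, for every distribution $c$ of $X$, some score $g$ of degree $m$ satisfies*

$$
\int g(x,y)\,(K_y-c)(dx)>0\qquad\text{for all }y\in D\text{ with }K_y\ne c.\tag{2}
$$

## 4 The Exact Margin Theorem

**Theorem 1 (Exact Margin Theorem).** *Let $K$ be a mechanism and let $m\ge1$.*

*(a) If $m\ge\operatorname{sd}(K)$, then under every feature distribution, a set $\mathbf S$ is a Markov boundary of $X$ if and only if it satisfies Eq. (1).*

*(b) If the domain is finite and $m<\operatorname{sd}(K)$, then under some feature distribution, $X$ is independent of every set of at most $m$ features but is not independent of $\mathbf V$. The empty set then satisfies Eq. (1) and is not a blanket.*

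The proof is in Appendix A. Intuitively, a score only has to indicate the direction in which $K_y$ departs from $c$. This can take a much lower degree than expressing $K_y$ itself.

The next proposition evaluates the sign degree in common cases. When $X$ takes the values $\pm1$, we write $\pi(y)=K_y(\{1\})$.

**Proposition 2.** *(a) If $K_y$ depends on only $k$ features, then $\operatorname{sd}(K)\le k$. In finite domains the following also hold.*

*(b) Suppose the joint distribution is a product of nonnegative factors, and each factor involving $X$ involves at most $m$ features. Then $\operatorname{sd}(K)\le m$, where $D$ is the support of the features.*

*(c) If $X$ is binary, then $\operatorname{sd}(K)$ is the maximum over $t$ of the threshold degree of the function that equals $1$ where $\pi(y)>t$ and $-1$ elsewhere.*

*(d) If $X$ is binary and $\pi$ is a nondecreasing function of a function of degree at most $m$, then $\operatorname{sd}(K)\le m$.*

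By (a), Theorem 1 contains the Markov Boundary Theorem for these domains as the case $m=n-1$. By (b), margin $m$ suffices in every finite Bayesian network of in-degree at most $m$, even with deterministic relations and without faithfulness. By (d), margin 1 suffices for logistic, probit and noisy-OR targets, however many features they involve and however those features depend on each other.

## 5 Correct Algorithms for Arbitrary Feature Distributions

Algorithm 1 is $\mathrm{GS}^{(m)}$ written with a dependence measure $J$ and two thresholds. The oracle algorithm of [1] is the case $J(\mathbf T\mid\mathbf S)=I(X;\mathbf T\mid\mathbf S)$ and $a=b=0$.

**Algorithm 1** Grow and shrink with margin $m$ and thresholds $a,b$.

```
1: S ← ∅
2: while some T ⊆ V − S with 1 ≤ |T| ≤ m has J(T | S) > a do
3:     S ← S ∪ T
4: while some Y ∈ S has J({Y} | S − {Y}) ≤ b do
5:     S ← S − {Y}
6: return S
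```

Theorem 1 and the $m$-correctness theorem of [1] immediately give the following.

**Corollary 3.** *If $m\ge\operatorname{sd}(K)$, then $\mathrm{GS}^{(m)}$ returns a true Markov boundary for every feature distribution and every order of examination. If the domain is finite and $m<\operatorname{sd}(K)$, there is a feature distribution for which it fails under every order.*

**A Version That Runs on Data**

The same margin suffices when the oracle is replaced by a sample. The tests then have bounded size, and the sample size does not depend on the feature distribution.

**Theorem 4.** *Let every variable have at most $q$ values. Let $K$ be a mechanism on $k$ features with $\operatorname{sd}(K)\le m$, and let $\varepsilon>0$. There are $a,b,C>0$, depending only on $K,m,q,\varepsilon$, with the following property.*

*Suppose $X$ is generated by $K$ from an unknown set $\mathbf B\subseteq\mathbf V$, where $n$ and the feature distribution are arbitrary. Let $0<\delta<1$. Run Algorithm 1 with $J$ equal to the empirical conditional mutual information of $\lceil C\ln(n/\delta)\rceil$ independent samples. It performs $O(n^m)$ tests, each on $O(1)$ variables, and with probability at least $1-\delta$ its output satisfies*

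$$
I(X;\mathbf V-\mathbf S\mid\mathbf S)\le\varepsilon,\qquad I(X;Y\mid\mathbf S-\{Y\})>0\quad\text{for all }Y\in\mathbf S.\tag{3}
$$

*If $I(X;Y\mid\mathbf V-\{Y\})>\varepsilon$ for every $Y\in\mathbf B$, then Eq. (3) implies $\mathbf S=\mathbf B$.*

The proof is in Appendix B. Its constants come from compactness and are not explicit.

## 6 Noisy Boolean Targets

The synthetic experiments of [1] hide a noisy parity among irrelevant features. We analyze the same setting for a general rule. Let $\mathbf B$ consist of $k$ binary features and let $f:\{0,1\}^k\to\{-1,1\}$. The target $X$ equals $f(\mathbf B)$, with its sign flipped independently with probability $\eta\in[0,1/2)$. The other features may be of any number and type.

By Proposition 2(c), the exact margin is the threshold degree of $f$. For parity it is $k$ [9]. The bound by interaction order also gives $k$ for almost every $f$ when $\eta>0$, because the log-odds of $X$ are a multiple of $f$ and almost every $f$ has polynomial degree $k$. The true margin is typically half as large.

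**Theorem 5 (Half Margin Theorem).** *For all sufficiently large $k$, all but a fraction $2^{-k^2}$ of the rules $f$ have both of the following properties, for every $\eta$ and $n$.*

*(a) Under every feature distribution, the $\lceil k/2\rceil$-Markov boundaries of $X$ are exactly its Markov boundaries.*

*(b) There is a strictly positive distribution of $\mathbf B$ such that, when the other features are independent of $\mathbf B$, the target depends on $\mathbf B$ but is independent of every set of fewer than $\lfloor k/2\rfloor$ features.*

The exceptional set of rules does not depend on the feature distribution. Part (a) therefore holds even when that distribution is chosen adversarially with knowledge of $f$. For even $k$, the theorem gives the margin exactly. Both parts follow from the next result, proved in Appendix C.

**Theorem 6.** *For all sufficiently large $k$, the fraction of functions $f:\{0,1\}^k\to\{-1,1\}$ with threshold degree greater than $\lceil k/2\rceil$ is at most $2^{-k^2-1}$.*

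Together with the known lower bound, which Theorem 5(b) also implies, this proves the conjecture stated in Section 2.

## 7 Conclusion

We showed that the Markov Boundary Theorem only needs to be checked on sets no larger than the sign degree of the mechanism, and that this is optimal in finite domains. At that margin $\mathrm{GS}^{(m)}$ finds a true boundary. For almost every noisy Boolean rule on $k$ features, the margin is $k/2$ up to rounding. We have not determined how often each of the two values occurs for odd $k$, where an even split is expected, or how large $k$ must be in Theorem 5.

## Appendix A: Proofs of the Exact Margin Theorem and Proposition 2

*Proof of Theorem 1.* **(a)** A Markov boundary satisfies Eq. (1) by the Markov Boundary Theorem. Conversely, suppose $\mathbf S$ satisfies Eq. (1), and let $P_s$ be the conditional distribution given $\mathbf S=s$. For almost every $s$, the following hold under $P_s$:

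- The features lie in $D$, and the law of $X$ given the features is $K$.
- $X$ is independent of every $\mathbf T$ with $|\mathbf T|\le m$. This follows from Eq. (1) for $\mathbf T-\mathbf S$, since $\mathbf S$ is constant.

Fix such an $s$. Let $c$ be the law of $X$ under $P_s$, and let $g$ satisfy Eq. (2). For each term of $g$, the two properties give

$$
E_s\int g_{\mathbf T}(x,\mathbf T)\,K_{\mathbf V}(dx)=E_s\,g_{\mathbf T}(X,\mathbf T)=E_s\int g_{\mathbf T}(x,\mathbf T)\,c(dx).
$$

The integral in Eq. (2) therefore has mean zero. It is positive where $K_y\ne c$ and zero elsewhere, so $K_{\mathbf V}=c$ almost surely under $P_s$. Thus $X$ is independent of $\mathbf V$ under almost every $P_s$, and $\mathbf S$ is a blanket.

Suppose a proper subset $\mathbf S'$ were also a blanket, and take $Y\in\mathbf S-\mathbf S'$. Decomposition and Weak Union would give $(X\perp\!\!\!\perp Y\mid\mathbf S-\{Y\})$, contradicting Eq. (1) for $\mathbf T=\{Y\}$.

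**(b)** Choose $c$ for which no score of degree $m$ satisfies Eq. (2). The integrals in Eq. (2) form a nonempty finite family of linear functionals on the finite-dimensional space of scores. Gordan's theorem says that if finitely many linear functionals cannot be made simultaneously positive, then some convex combination of them is zero. Hence there is a distribution $\mu$ on $\{y\in D:K_y\ne c\}$ with

$$
\sum_y\mu(y)\sum_x g(x,y)\,(K_y(x)-c(x))=0
$$

for every score $g$ of degree $m$. Taking $g$ to be the indicator of $\{X=x,\mathbf T=t\}$ gives

$$
P(X=x,\mathbf T=t)=c(x)\,P(\mathbf T=t)\qquad\text{whenever }|\mathbf T|\le m.
$$

So $X$ has law $c$ and is independent of each such $\mathbf T$. It is not independent of $\mathbf V$, because $K_y\ne c$ on the support of $\mu$. $\square$

*Proof of Proposition 2.* **(a)** Let $A_1,A_2,\ldots$ enumerate a countable algebra generating the measurable sets of values of $X$. Put $g(x,y)=\sum_j2^{-j}\mathbf 1[x\in A_j]\,(K_y(A_j)-c(A_j))$. This score has degree $k$. Its integral in Eq. (2) is $\sum_j2^{-j}(K_y(A_j)-c(A_j))^2$, which is positive when $K_y\ne c$.

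**(b)** For $y\in D$ we have $K_y(x)\propto\prod_j\psi_j(x,y)$, where the $\psi_j$ are the factors involving $X$. For $\xi>0$, let $K^\xi_y$ be the distribution proportional to $\prod_j(\psi_j(x,y)+\xi)$, and put

$$
g(x,y)=\sum_j\ln(\psi_j(x,y)+\xi)-\ln(c(x)+\xi).
$$

This score has degree $m$. A function of $y$ alone integrates to zero against $K_y-c$, so the integral in Eq. (2) equals

$$
\sum_x(K_y(x)-c(x))\,\ln\frac{K_y^\xi(x)}{c(x)+\xi}.
$$

As $\xi\to0$ we have $K_y^\xi\to K_y$. Hence every term with $K_y(x)\ne c(x)$ is positive for small $\xi$, and the other terms vanish. The domain is finite, so one $\xi$ works for all $x$ and $y$.

**(c)** The integral in Eq. (2) is $u(y)(\pi(y)-t)$, where $u(y)=g(1,y)-g(-1,y)$ and $t=c(\{1\})$. Any $u$ that is positive on $\{\pi>t\}$ and negative elsewhere thus yields a valid score. Conversely, every nonconstant function in the statement arises from some $t\in(0,1)$ that is not a value of $\pi$. For this $t$, Eq. (2) says that $u$ has the sign of that function.

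**(d)** Let $\pi=\phi(u)$ with $\phi$ nondecreasing. Since $u$ has finitely many values, each set $\{\pi>t\}$ equals $\{u>t'\}$ for some $t'$ that is not a value of $u$. Apply (c) with the function $u-t'$. $\square$

## Appendix B: Proof of Correctness from Samples

**Lemma 7.** *In the setting of Theorem 4 there is $\tau>0$, depending only on $K,m,q,\varepsilon$, such that the following holds for every $\mathbf S$. If $I(X;\mathbf T\mid\mathbf S)\le\tau$ for all $|\mathbf T|\le m$, then $I(X;\mathbf V-\mathbf S\mid\mathbf S)\le\varepsilon$.*

*Proof.* For a distribution $\lambda$ on the permitted values of $\mathbf B$, define, under $(\lambda,K)$,

$$
F(\lambda)=I(X;\mathbf B),\qquad G(\lambda)=\sum_{\mathbf T\subseteq\mathbf B,\ |\mathbf T|\le m}I(X;\mathbf T).
$$

Both are continuous on a compact simplex. By Theorem 1(a) applied to the empty set, $G=0$ implies $F=0$. So $G$ is bounded away from zero on $\{F\ge\varepsilon/2\}$. Since $F\le\ln q$, there is $W>0$ with $F\le\varepsilon/2+WG$ everywhere.

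Apply this inequality to the law of $\mathbf B$ given $\mathbf S=s$, and average over $s$. This gives

$$
I(X;\mathbf V-\mathbf S\mid\mathbf S)=I(X;\mathbf B\mid\mathbf S)\le\varepsilon/2+2^kW\tau.
$$

Take $\tau=\varepsilon/(2^{k+1}W)$. $\square$

*Proof of Theorem 4.* We use the entropy increment argument of [7]. Put $a=\tau/4$, $M=m\lceil(\ln q)/a\rceil$ and $b=a/M$. Each addition raises the empirical information between $X$ and $\mathbf S$ by more than $a$, and this information is at most $\ln q$. The set $\mathbf S_G$ reached by the first loop therefore has at most $M$ elements. This bounds the number and size of the tests.

Each deletion loses at most $b$. By the chain rule, the final set $\mathbf S$ satisfies, for all $|\mathbf T|\le m$,

$$
J(\mathbf T\mid\mathbf S)\le J(\mathbf S_G-\mathbf S\mid\mathbf S)+J(\mathbf T-\mathbf S_G\mid\mathbf S_G)\le Mb+a=\tau/2.
$$

Also, $J(\{Y\}\mid\mathbf S-\{Y\})>b$ for every $Y\in\mathbf S$.

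The marginal tables on at most $M+m+1$ variables have polynomially many cells in total, and conditional mutual information is uniformly continuous on tables of this size. Hoeffding's inequality and a union bound therefore give a constant $C$ such that, with probability at least $1-\delta$, the error of $J$ is less than $b$ on all these tables. Lemma 7 then yields Eq. (3).

For the last claim, a feature $Y\in\mathbf B-\mathbf S$ would give $I(X;\mathbf V-\mathbf S\mid\mathbf S)\ge I(X;Y\mid\mathbf V-\{Y\})>\varepsilon$. Hence $\mathbf B\subseteq\mathbf S$. Any $Y\in\mathbf S-\mathbf B$ would then have $I(X;Y\mid\mathbf S-\{Y\})=0$, contrary to Eq. (3). $\square$

## Appendix C: Proof of the Half Margin Theorem

Put $N=2^k$ and $r=\lceil k/2\rceil$. For $y\in\{0,1\}^k$, let

$$
v_y=\Big(\prod_{i\in I}y_i\Big)_{I\subseteq\{1,\ldots,k\},\ |I|\le r}.
$$

A function $f$ has threshold degree at most $r$ exactly when some real vector $u$ satisfies $f(y)\langle u,v_y\rangle>0$ for all $y$.

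For $A\subseteq\{0,1\}^k$, let $\operatorname{rk}(A)$ be the rank of $\{v_y:y\in A\}$ **over $\mathbb F_2$**, and let $\nu(A)=|A|-\operatorname{rk}(A)$. Thus $\nu(A)$ is the dimension of the space of linear relations among these vectors. Adding a point to $A$ increases $\nu$ by 0 or 1. Let $A_p$ contain each point independently with probability $p$.

We first reduce Theorem 6 to showing that $\nu(A_{1/2})=0$ with high probability. We then show that $\nu(A_p)$ is small for some $p$ slightly above $1/2$, and that thinning to density $1/2$ removes the remaining relations.

**From signs to random subsets**

The next lemma is the classical broken-circuit count of the regions of a hyperplane arrangement (see [20]). We include its proof.

**Lemma 8.** *Let $w_1,\ldots,w_N$ be real vectors. Call $A\subseteq\{1,\ldots,N\}$ free if $w_i\notin\operatorname{span}\{w_j:j\in A,\ j<i\}$ for every $i\in\{1,\ldots,N\}$. Call $f\in\{-1,1\}^N$ realizable if some $u$ has $f_i\langle u,w_i\rangle>0$ for all $i$. The number of realizable sign vectors equals the number of free sets.*

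*Proof.* We use induction on $N$. Both numbers are 1 if $N=0$, and both are 0 if $w_1=0$. Otherwise, let $\bar w_i$ be the projection of $w_i$ on the hyperplane $w_1^\perp$.

A sign vector realizable for $w_2,\ldots,w_N$ is realized on an open convex cone. It has two realizable extensions if this cone meets $w_1^\perp$, and one otherwise. The cone meets $w_1^\perp$ exactly when the sign vector is realizable for $\bar w_2,\ldots,\bar w_N$. So the count for $w_1,\ldots,w_N$ is the count for $w_2,\ldots,w_N$ plus the count for $\bar w_2,\ldots,\bar w_N$.

Free sets obey the same recursion, with the two terms counting the sets that omit and contain the index 1. $\square$

**Corollary 9.** *The fraction of functions with threshold degree greater than $r$ is at most $2N\,P(\nu(A_{1/2})>0)$.*

*Proof.* Vectors with entries in $\{0,1\}$ that are independent over $\mathbb F_2$ are independent over $\mathbb R$, since an odd minor is nonzero. So $A$ is free if $\nu(A\cup\{y\})=0$ for every $y$. By Lemma 8, the fraction in question is the probability that $A_{1/2}$ is not free. This is at most

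$$
\sum_yP\big(\nu(A_{1/2}\cup\{y\})>0\big)=\sum_yP\big(\nu(A_{1/2})>0\mid y\in A_{1/2}\big)\le2N\,P\big(\nu(A_{1/2})>0\big).\qquad\square
$$

**Few relations just above density one half**

We use the following published theorem.

**Fact 10** (Bourgain and Kalai [17], in the form applied to Reed–Muller codes in [16])**.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $k$. Let $\mathcal E$ be an increasing family of subsets of $\mathbb F_2^k-\{0\}$ that is invariant under $\mathrm{GL}(k,\mathbb F_2)$. Let $h(p)$ be its probability when points are included independently with probability $p$. Then*

$$
h'(p)\ge c_0\,k\ln k\cdot h(p)(1-h(p))\qquad\text{for }1/4\le p\le3/4.
$$

We also use the identity

$$
\frac{d}{dp}E\,F(A_p)=\sum_yE\big[F(A_p\cup\{y\})-F(A_p-\{y\})\big],\tag{4}
$$

which holds for any set function $F$ because the expectation is multilinear in the inclusion probabilities. The next proof follows the method of [16].

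**Lemma 11.** *Let $\gamma=1/(12\sqrt k)$. For all sufficiently large $k$,*

$$
E\,\nu(A_{1/2+\gamma})\le N\exp\big(-c_0\sqrt k\,\ln k/12\big).
$$

*Proof.* Let $h(p)$ be the probability that $v_0$ lies in the $\mathbb F_2$-span of $\{v_y:y\in A_p-\{0\}\}$. A set $A$ satisfies $\sum_{y\in A}v_y=0$ exactly when every polynomial of degree at most $r$ over $\mathbb F_2$ sums to zero on $A$. This property is preserved by affine bijections of $\mathbb F_2^k$. Hence Fact 10 applies to $h$, and replacing $0$ by any other point gives the same function $h$.

By Eq. (4), the derivative of $E\operatorname{rk}(A_p)$ is $N(1-h(p))$. Multilinear monomials are linearly independent as functions, so the whole cube has rank $\sum_{j\le r}\binom kj$. Using $\binom kr\ge2^k/(2\sqrt k)$, we obtain

$$
\int_0^1(1-h(p))\,dp=2^{-k}\sum_{j\le r}\binom kj\ge\frac12+2^{-k-1}\binom kr\ge\frac12+3\gamma.\tag{5}
$$

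Put $L=c_0k\ln k$. We have $0<h<1$ on $(0,1)$, because $v_0\ne0$ and, as $r<k$, the vectors of the whole cube sum to zero. Fact 10 says that $\ln(h/(1-h))$ has derivative at least $L$ on $[1/4,3/4]$.

Let $p_1=1/2+2\gamma$, and suppose that $h(p_1)>1/2$. Then $1-h(p)\le e^{-L(p-p_1)}$ on $[p_1,3/4]$. By monotonicity, $1-h(p)\le e^{-L/5}$ for $p\ge3/4$ once $k$ is large. The integral in Eq. (5) is then at most

$$
p_1+1/L+e^{-L/5}\le p_1+6/L.
$$

Since $L\gamma\to\infty$, this is less than $1/2+3\gamma$ for large $k$, a contradiction.

Thus $h(p_1)\le1/2$, and the derivative bound gives $h(1/2+\gamma)\le e^{-L\gamma}$. Finally, $\nu(A)$ is at most the number of points of $A$ whose vectors are spanned by those of the other points. Hence $E\,\nu(A_p)\le Nh(p)$. $\square$

**Removing the remaining relations**

The next lemma is a convenient form of the bounds on subcode supports in [18]. We prove it directly.

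**Lemma 12.** *If $Z\subseteq\{0,1\}^k$ has size $2^{k-\ell}$, for a real $\ell\in[0,k]$, then $\nu(Z)\le2^{-\ell^2/(2k)}|Z|$.*

*Proof.* For $Z\subseteq\{0,1\}^j$ and an integer $d\ge-1$, let $R_d(Z)$ be the space of functions $w:\{0,1\}^j\to\mathbb F_2$ that vanish outside $Z$ and are orthogonal to all monomials of degree at most $d$. For $j=k$ we have $\nu(Z)=\dim R_r(Z)$. We claim that for every $\theta\ge1$,

$$
\dim R_d(Z)\le|Z|^\theta\,(2^\theta-1)^{-(d+1)}.\tag{6}
$$

If $d=-1$, the dimension is $|Z|$ and the claim holds. If $j=0$ and $d\ge0$, the dimension is zero.

Otherwise we use induction on $j$. Split $Z$ into $Z_0,Z_1\subseteq\{0,1\}^{j-1}$, and $w$ into $w_0,w_1$, according to the last coordinate. The linear map $w\mapsto w_0+w_1$ sends $R_d(Z)$ into $R_d(Z_0\cup Z_1)$. An element of its kernel has $w_0=w_1$. This common function is supported on $Z_0\cap Z_1$, and the monomials containing the last variable show that it lies in $R_{d-1}(Z_0\cap Z_1)$.

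Put $s=|Z_0\cup Z_1|$ and $t=|Z_0\cap Z_1|$, so that $s\ge t$ and $s+t=|Z|$. By induction,

$$
\dim R_d(Z)\le(2^\theta-1)^{-(d+1)}\big(s^\theta+(2^\theta-1)t^\theta\big).
$$

The difference $(s+t)^\theta-s^\theta$ is nondecreasing in $s$ and equals $(2^\theta-1)t^\theta$ at $s=t$. This proves Eq. (6).

Now take $d=r$ and $\theta=1+z$, where $z=\ell/k$. The function $\log_2(2^{1+z}-1)$ has value 0 and slope 2 at $z=0$, and its second derivative is at least $-2\ln2$ for $z\ge0$. It is therefore at least $2z-z^2\ge0$. Since $r+1\ge k/2$, Eq. (6) gives

$$
\frac{\nu(Z)}{|Z|}\le2^{\,z(k-\ell)-(k/2)(2z-z^2)}=2^{-\ell^2/(2k)}.\qquad\square
$$

**Lemma 13.** *Let $\ell_0=\sqrt{6k\log_2k}$, and suppose $\nu(A)\le N2^{-\ell_0}k^{-3}$. Let $A^{(t)}$ retain each point of $A$ independently with probability $t\in(0,1]$. Then $E\,\nu(A^{(t)})\le Nt^{k^3}$.*

*Proof.* For $A'\subseteq A$, let $Z(A')$ be the set of points that occur in some relation among the vectors of $A'$. Then $\nu(Z(A'))=\nu(A')$. Deleting a point from $A'$ lowers $\nu$ by one if the point is in $Z(A')$, and leaves $\nu$ unchanged otherwise.

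We claim that $|Z(A')|\ge k^3\nu(A')$. This is trivial if $Z(A')$ is empty. If $|Z(A')|\ge N2^{-\ell_0}$, it follows from the hypothesis and $\nu(A')\le\nu(A)$. In the remaining case it follows from Lemma 12, because $2^{-\ell_0^2/(2k)}=k^{-3}$.

Let $\varphi(t)=E\,\nu(A^{(t)})$. Apply Eq. (4) on the ground set $A$. The difference associated with $y$ does not depend on whether $y$ is retained, so

$$
t\,\varphi'(t)=E\,|Z(A^{(t)})|\ge k^3\varphi(t).
$$

Hence $\varphi(t)/t^{k^3}$ is nondecreasing, and it is at most $\varphi(1)\le N$. $\square$

**Completing the proofs**

*Proof of Theorem 6.* Let $A=A_{1/2+\gamma}$. Each of the $N$ independent inclusion decisions changes $\nu(A)$ by at most one. McDiarmid's inequality [21] therefore gives

$$
P\big(\nu(A)>E\,\nu(A)+N^{3/4}\big)\le e^{-2\sqrt N}.
$$

We have $\ell_0+3\log_2k=O(\sqrt{k\ln k})=o(\sqrt k\,\ln k)$. So for large $k$, Lemma 11 gives

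$$
E\,\nu(A)+N^{3/4}\le N2^{-\ell_0}k^{-3}.
$$

Thus $A$ satisfies the hypothesis of Lemma 13 except with probability at most $e^{-2\sqrt N}$.

Retain each point of $A$ with probability $t=1/(1+2\gamma)\le e^{-\gamma}$. The resulting set has the law of $A_{1/2}$. By Lemma 13 and Markov's inequality,

$$
P\big(\nu(A_{1/2})>0\big)\le e^{-2\sqrt N}+Ne^{-k^{5/2}/12}.
$$

After multiplication by $2N=2^{k+1}$, this is at most $2^{-k^2-1}$ for large $k$. Corollary 9 completes the proof. $\square$

*Proof of Theorem 5.* Let $\chi(y)=(-1)^{y_1+\cdots+y_k}$. The map $f\mapsto f\chi$ permutes the rules. By Theorem 6, for all but a fraction $2^{-k^2}$ of them, both $f$ and $f\chi$ have threshold degree at most $r$. Fix such an $f$.

**(a)** The only nonconstant function arising in Proposition 2(c) is $f$. So the mechanism on $\mathbf B$ has sign degree at most $r$. The same scores satisfy Eq. (2) when other features are present, and Theorem 1(a) applies.

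**(b)** Let $u$ have degree at most $r$ and satisfy $uf\chi>0$ everywhere. Give $\mathbf B$ the strictly positive distribution proportional to $|u|$, and note that $|u|f=u\chi$.

Let $w$ be any function of fewer than $\lfloor k/2\rfloor$ features of $\mathbf B$. Then $uw$ has degree at most $k-1$, so $\sum_yu(y)w(y)\chi(y)=0$. Hence

$$
E[Xw]=(1-2\eta)\,E[fw]=0.
$$

It follows that $X$ is uniform and independent of every set of fewer than $\lfloor k/2\rfloor$ features of $\mathbf B$. The other features are independent of $(X,\mathbf B)$, so the same holds for sets that include them. On the other hand, $E[X\mid\mathbf B]=(1-2\eta)f(\mathbf B)\ne0$, so $X$ depends on $\mathbf B$. $\square$
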